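# The angular resolution of approximate quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $N$-qubit state can be described approximately by snapshots, in which every qubit is measured along a uniformly random direction. We ask how many directions can replace this continuum when arbitrary classical processing is allowed and the comparison is made observable by observable. For tasks that need a number of copies independent of $N$, the answer is $\sqrt N$, up to a factor $\sqrt{\log N}$. We show that any expectation value obtainable from $M$ uniform snapshots is obtainable, with the same precision, from $O(M)$ snapshots of any spherical design of order at least $10(NM)^{1/4}$. Conversely, every protocol that chooses among $K\geqslant2$ directions, even adaptively but without knowing the observable, needs at least $\frac16\exp(cN/(K^2\log K))$ copies to estimate, to precision $1/2$, each observable for which twelve uniform snapshots suffice. Preserving the optimal unbiased variance of every observable is more demanding and takes $N$ directions, up to logarithms. We also show that any two distinct distributions of measurement axes beat each other exponentially on suitable observables. The results concern numbers of copies, not computation time.

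## I. Introduction

Randomised single-qubit measurements make it possible to collect data on a quantum state first and to choose the observable afterwards. In the approximate quantum state of Paini and Kalev [1,2], the data come from $SU(2)$ tomography, so that each measurement direction is uniform on the sphere. Ref. [1] asks whether $SU(2)$ is special and regards it as a convenience. For the linear estimator $R[O]$ used there, this view is exactly right. Its mean and variance involve only three moments of the directions, and are unchanged if the sphere is replaced by the three Pauli axes, as in classical shadows [3].

The linear estimator, however, is only one way to use the data, and optimised processing can reduce the variance considerably [4–6]. Comparisons that do not depend on an estimator have been made through the bias with which a measurement distinguishes two states [7]. For local 4-designs, this bias agrees with that of uniform directions up to a factor exponential in $N$ [8]. The closest work to ours is that of Aubrun and Lancien [9]. They approximate the bias of the uniform qubit measurement within $1\pm\epsilon$ using $O(\epsilon^{-2}\log(1/\epsilon))$ outcomes and show that such approximations tensorise. Hence $O(N^2\log N)$ outcomes per qubit preserve all biases up to a constant. For entangling measurements, recent work has counted the bases needed for the best worst-case variance [10] and shown that approximate designs need not inherit the guarantees of exact ones [11]. We are led to ask how many single-qubit directions an approximate quantum state needs if no observable is to become much more expensive. In this article we determine that number up to logarithmic factors.

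The answer has a simple origin. The outcome density of a qubit vanishes at one point of the sphere at most, and it vanishes quadratically. A good set of $K$ directions fails to resolve only a cap of area about $1/K$ around that point, and this cap has probability about $1/K^2$. The entropy of an $N$-qubit snapshot therefore changes by at most about $N/K^2$. We prove this for all states, and show that no set of $K$ directions does better. Two established methods then convert entropies into numbers of copies. One is wiretap coding [12–14]. The other is the theory of linear functionals on convex statistical models [15,16], already applied to fidelities in [17]. The rest of this section fixes the framework.

An *ensemble* is a probability measure $\mu$ on the unit sphere $\Sigma$ that is invariant under $\vec v\to-\vec v$. For each qubit we draw $\vec n_k$ independently from $\mu$, measure $\vec\sigma\cdot\vec n_k$ with result $m_k=\pm1$, and keep $\vec v_k=m_k\vec n_k$. The discarded sign carries no information. The snapshot $v=(\vec v_1,\ldots,\vec v_N)$ has density

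$$Q_\rho(v)=\mathrm{Tr}\Big[\rho\bigotimes_{k=1}^N(\mathbb 1+\vec v_k\cdot\vec\sigma)\Big]\tag{1}$$

with respect to $\mu^N$. $SU(2)$ tomography corresponds to the uniform measure $\omega$.

An ensemble *has $K$ directions* if it is supported on at most $K$ antipodal pairs. It is a *$t$-design* if it integrates all polynomials of degree at most $t$ as $\omega$ does. Gauss–Legendre nodes in $\cos\vartheta$ combined with $t+1$ equally spaced longitudes give, after symmetrisation, a $t$-design with $(t+1)^2$ directions.

We write $M_\mu(O,\epsilon)$ for the least $M\geqslant1$ such that some function of $M$ snapshots is within $\epsilon$ of $\langle O\rangle_\rho$ with probability at least $2/3$, for every $\rho$. The function may depend on $O$ and $\epsilon$ in any way. A function $f$ of one snapshot is an unbiased estimator for $O$ when

$$O=\int f(v)\bigotimes_{k=1}^N(\mathbb 1+\vec v_k\cdot\vec\sigma)\,d\mu^N(v).\tag{2}$$

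If (2) holds for some $f$ with values $\pm1$, we call $O$ *elementary for $\mu$*. Such an observable has operator norm at most 1, and Chebyshev's inequality gives

$$M_\mu(O,\epsilon)\leqslant\lceil3/\epsilon^2\rceil\tag{3}$$

for every $N$. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may change between occurrences.

## II. Design tomography

### A. One qubit

With $h(x)=x\log x$, define the entropy of a snapshot as

$$S_\mu(\rho)=-\int h(Q_\rho)\,d\mu^N.\tag{4}$$

For $\mu=\omega$ this is the Wehrl entropy, up to an additive constant. Polynomial approximations of $h$ have been used before to study the entropy of symmetric qubit measurements [18]. Here we need the rate at which designs approach the continuum, uniformly up to the pure states. We prove in Appendix A that, for every $t$-design $\mu$ with $t\geqslant2$ and every one-qubit state,

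$$|S_\mu(\rho)-S_\omega(\rho)|\leqslant\frac{64}{t^4}.\tag{5}$$

### B. $N$ qubits

Conditioning on all the other outcomes leaves each qubit in some one-qubit state. The errors (5) therefore at most add up, however entangled $\rho$ is:

$$|S_\mu(\rho)-S_\omega(\rho)|\leqslant\frac{64N}{t^4}.\tag{6}$$

To pass from entropies to expectation values, consider the squared Hellinger distance and its smallest value on pairs of states that $O$ separates:

$$H_\mu(\rho,\rho')=1-\int\sqrt{Q_\rho Q_{\rho'}}\,d\mu^N,\qquad \delta_\mu=\inf_{\langle O\rangle_\rho-\langle O\rangle_{\rho'}>2\epsilon}H_\mu(\rho,\rho').\tag{7}$$

If no such pair exists, a constant estimate works for all ensembles. Otherwise, the method of [15,16] gives

$$\frac1{18\,\delta_\mu}\leqslant M_\mu(O,\epsilon)\leqslant\frac9{\delta_\mu}.\tag{8}$$

In Appendix B we derive (6) and (8), and combine them into our first result.

*For every $N$-qubit observable $O$, every $\epsilon>0$ and every $t$-design $\mu$,*

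$$t\geqslant10\,\big[N\,M_\omega(O,\epsilon)\big]^{1/4}\quad\Longrightarrow\quad M_\mu(O,\epsilon)\leqslant1300\,M_\omega(O,\epsilon).\tag{9}$$

*The same implication holds with $\mu$ and $\omega$ exchanged.*

Thus one explicit ensemble with $O(\sqrt{NM})$ directions replaces $SU(2)$, at constant overhead, for every estimate that $M$ uniform snapshots can provide. No locality or seminorm condition is imposed on $O$.

## III. Are any two ensembles equivalent?

They are not. The design order in (9) grows with $N$, and no fixed ensemble other than $\omega$ can take its place. More generally, we prove the following in Appendix C.

*For any two distinct ensembles $\mu$ and $\nu$ there is $c_{\mu\nu}>0$ such that, for all sufficiently large $N$, some $N$-qubit observable $O$ is elementary for $\mu$ and satisfies*

$$M_\nu(O,1/2)\geqslant e^{c_{\mu\nu}N}.\tag{10}$$

To see why, encode a bit in two opposite Bloch vectors $\pm\vec r$. Averaged over the orientation of $\vec r$, all ensembles extract the same information about the bit. If two ensembles differ, each is therefore strictly better for some $\vec r$. A random code with rate between the two informations defines a mixture of product states. One snapshot of the better ensemble distinguishes this mixture from the maximally mixed state, while the worse ensemble sees an exponentially small difference.

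The Pauli ensemble is an instructive case. For $\vec r=(0,0,1)$ it extracts $(\log2)/3\approx0.231$ nats, against $\log2-1/2\approx0.193$ for $\omega$. For $\vec r=(1,1,1)/\sqrt3$ it extracts only about $0.177$ nats. Each procedure is thus exponentially better than the other on some observables, although $R[O]$ has the same variance in both for every $O$ and $\rho$.

In the second example, $\sigma_x$, $\sigma_y$ and $\sigma_z$ all act on the encoded bit as the same binary symmetric channel. The choice among them is irrelevant, so this lower bound also holds for adaptive single-qubit Pauli measurements chosen with full knowledge of $O$.

## IV. The number of directions

The constant in (10) deteriorates as $\nu$ approaches $\mu$. To find the necessary number of directions we must control this deterioration, and we do so for a class wider than ensembles.

A *$K$-direction protocol* has a fixed set of $K$ axes and processes its copies one after another. It measures each qubit projectively along one of the axes. The next qubit and axis may depend on all previous outcomes and on random choices, but not on the observable. The observable is revealed afterwards and any classical processing is then allowed. In Appendix D we prove the following.

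*Let $K\geqslant2$. For every $K$-direction protocol on*

$$M\leqslant\frac16\exp\Big(\frac{cN}{K^2\log K}\Big)\tag{11}$$

*copies, there is an observable, elementary for $\omega$, whose expectation value cannot be estimated from the protocol's data within $1/2$ with probability $2/3$ on all states.*

By (3), twelve $SU(2)$ snapshots suffice for that task. The proof encodes bits in two nearly pure states along the same axis, with Bloch vectors whose lengths differ by about $1/K$. A finite set of directions loses information of order $1/K^2$ on a suitable such encoding. The variance of the log-likelihood is only of order $(\log K)/K^2$, and the exponent in (11) is $N$ times the squared loss divided by this variance. The same loss, applied to product states, shows that every ensemble with $K$ directions has an entropy error of at least $cN/K^2$ on some state. The order of (6) is therefore optimal.

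Equations (9) and (11) locate the threshold.

- If $K/\sqrt N\to\infty$, there are ensembles with $K$ directions under which every sequence of estimation tasks with bounded $SU(2)$ cost has bounded cost for large $N$.
- If $K=o(\sqrt{N/\log N})$, no ensembles and no $K$-direction protocols have this property.

In terms of designs, any order $t\gg N^{1/4}$ guarantees the property, while for $t=o((N/\log N)^{1/4})$ some $t$-designs lack it.

## V. The variance of the best estimator

Condition (9) becomes stronger as the precision increases. To examine high precision, we consider the optimal worst-case variance

$$V_\mu(O)=\inf_f\,\sup_\rho\,\mathrm{Var}_\rho(f),\tag{12}$$

where $f$ ranges over the solutions of (2), and $V_\mu(O)=\infty$ if there are none. This is the minimax problem of [6]. The squared seminorm of [1] is an upper bound for $V_\omega(O)$. Appendix E contains the proofs of the next two statements.

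*For every $t$-design $\mu$ with $t\geqslant3$ and every observable,*

$$V_\mu(O)\leqslant2\,e^{CN/t^2}\,V_\omega(O).\tag{13}$$

*For every ensemble $\mu$ with $K\geqslant2$ directions and every $N\geqslant2$, some observable satisfies*

$$V_\omega(O)\leqslant1,\qquad V_\mu(O)\geqslant\Gamma-1,\qquad\Gamma=\exp\Big(\frac{cN}{K\log^5K}\Big).\tag{14}$$

*If $\Gamma\geqslant2$, the same observable has $M_\mu(O,\epsilon)\geqslant c\,\Gamma M_\omega(O,\epsilon)$ for all sufficiently small $\epsilon$.*

Keeping all variances within a constant factor is therefore possible with $O(N)$ directions and impossible with $o(N/\log^5N)$. In particular, the dependence on $M_\omega$ in the hypothesis of (9) cannot simply be dropped.

The second threshold comes from a two-qubit effect. A two-qubit outcome density can have an isolated zero in $\Sigma\times\Sigma$. The optimal estimator can be very large near this zero, and the unresolved region then matters at order $1/K$, up to logarithms, rather than $1/K^2$.

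## VI. Conclusions and outlook

Three directions reproduce the variance of the linear estimator of $SU(2)$ tomography. About $\sqrt N$ are needed to retain all the estimates that take a bounded number of copies, and about $N$ to retain all optimal variances. The continuous angles in an approximate quantum state thus carry information that no fixed finite set of axes supplies.

We have not closed the logarithmic gaps at either threshold, nor determined the best dependence on $M_\omega$ in (9). The observables in (10) and (11) are built from random codes, and we give no efficient way to evaluate their estimators. It would be interesting to obtain the same thresholds with efficiently decodable codes, and to find the corresponding exponents for higher spins.

## VII. Appendices

We use three facts repeatedly. Affine functions of $\vec v$ have the same integral under all ensembles. For a unit vector $\vec u$, the variable $\vec u\cdot\vec v$ is uniform on $[-1,1]$ under $\omega$. Finally, if $\langle O\rangle$ differs by more than $2\epsilon$ on two states, any data that yield an $\epsilon$-accurate estimate with probability $2/3$ have total variation distance at least $1/3$ between those states.

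### A. One qubit

Let $\vec r\neq0$ be the Bloch vector of $\rho$; the case $\vec r=0$ is trivial. Put $x=\vec r\cdot\vec v/|\vec r|$, $a=1/|\vec r|\geqslant1$ and $d=\lfloor t/2\rfloor$. Up to an affine function, $h(1+\vec r\cdot\vec v)$ equals $|\vec r|\,h(x+a)$. The identity

$$h(y)=\int_0^\infty\Big(\frac y{1+s}-1+\frac s{y+s}\Big)ds,$$

whose integrand has constant sign in $s$, gives

$$|S_\mu(\rho)-S_\omega(\rho)|\leqslant\int_0^\infty s\,\Big|\int\frac{d(\mu-\omega)}{x+z}\Big|\,ds,\qquad z=a+s.\tag{15}$$

With $P_l$ the Legendre polynomials, define

$$Z=\sum_{l=0}^d(2l+1)P_l(z)^2,\qquad q(x)=\frac1Z\sum_{l=0}^d(2l+1)P_l(-z)P_l(x).$$

Then $q(-z)=1$. Orthogonality and the design property give $\int q^2d\mu=\int q^2d\omega=1/Z$.

The function $(1-q^2)/(x+z)$ is a polynomial of degree less than $t$. We may therefore replace $1/(x+z)$ by $q^2/(x+z)$ in (15). Since $x+z\geqslant s$, the inner integral becomes the difference of two numbers in $[0,1/(sZ)]$.

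Each $P_l$ is convex and nondecreasing on $[1,\infty)$, so $P_l(z)\geqslant1+s\,l(l+1)/2$. We also have

$$\sum_{l=0}^d(2l+1)=(d+1)^2,\qquad\sum_{l=0}^d(2l+1)\frac{l(l+1)}2=\frac{d(d+1)^2(d+2)}4.$$

The Schwarz inequality then gives $Z\geqslant(d+1)^2[1+s\,d(d+2)/4]^2$. Hence (15) is at most

$$\int_0^\infty\frac{ds}Z\leqslant\frac4{d(d+1)^2(d+2)}\leqslant\frac{64}{t^4},$$

which is (5).

### B. $N$ qubits

*Proof of (6).* Replace $\mu$ by $\omega$ on one qubit at a time. With all vectors except $\vec v_k$ fixed, $Q_\rho$ is a nonnegative affine function $w(1+\vec r\cdot\vec v_k)$, with $w\geqslant0$ and $|\vec r|\leqslant1$. Up to an affine function, $h(Q_\rho)=w\,h(1+\vec r\cdot\vec v_k)$. By (5), the replacement changes the integral over $\vec v_k$ by at most $64w/t^4$. The factor $w$ is the density (1) of the reduced state, and integrates to 1 under any product of ensembles. Summing over $k$ gives (6).

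*Proof of (8).* For $M$ snapshots, the squared total variation distance is at most $1-(1-H_\mu)^{2M}\leqslant2MH_\mu$. It must be at least $1/9$ for each pair in (7), which gives the lower bound.

For the upper bound we follow [16], and assume $\delta_\mu>0$. Write

$$\Delta=\langle O\rangle_\rho-\langle O\rangle_{\rho'},\qquad B=-\log\big(1-H_\mu(\rho,\rho')\big)\geqslant H_\mu(\rho,\rho').$$

The function $B$ is jointly convex, so $w(\kappa)=\max\{\Delta:B\leqslant\kappa\}$ is concave and nondecreasing. At $\kappa=\delta_\mu/2$ we have $w(\kappa)\leqslant2\epsilon$. If $2\alpha\geqslant0$ is a supergradient there, all pairs with finite $B$ satisfy

$$\Delta-2\alpha B\leqslant2\epsilon-2\alpha\kappa.\tag{16}$$

Such pairs are dense and some pair has $\Delta>2\epsilon$, so $\alpha>0$.

For bounded measurable $\phi$, set

$$\Phi(\phi;\rho,\rho')=\alpha\log\mathbb E_\rho\,e^{(\langle O\rangle_\rho-\phi)/\alpha}+\alpha\log\mathbb E_{\rho'}\,e^{(\phi-\langle O\rangle_{\rho'})/\alpha}.$$

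This function is continuous, convex in $\phi$, and concave on the compact convex set of pairs of states. Taking $\phi=\frac\alpha2\log[(Q_\rho+\eta)/(Q_{\rho'}+\eta)]$ and letting $\eta\downarrow0$ shows that $\inf_\phi\Phi\leqslant\Delta-2\alpha B$. By (16) and Sion's minimax theorem [19], a single $\phi$ has $\Phi\leqslant2\epsilon-\alpha\kappa$ for all pairs.

Add a constant to $\phi$ so that the two terms of $\Phi$ have equal maxima. Each is then at most $\epsilon-\alpha\kappa/2$ on every state. By Markov's inequality, the average of $\phi$ over $M$ snapshots has error greater than $\epsilon$ with probability at most $2e^{-M\delta_\mu/4}$. This is at most $1/3$ for $M=\lceil4\log6/\delta_\mu\rceil\leqslant9/\delta_\mu$.

*Proof of (9).* Consider the Jensen–Shannon divergence

$$J_\mu=S_\mu\Big(\frac{\rho+\rho'}2\Big)-\frac{S_\mu(\rho)+S_\mu(\rho')}2.$$

Write $Q_\rho=\bar Q(1+g)$ and $Q_{\rho'}=\bar Q(1-g)$, with $|g|\leqslant1$. Then $J_\mu$ and $H_\mu$ are the integrals of

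$$\bar Q\sum_{j\geqslant1}\frac{g^{2j}}{2j(2j-1)}\qquad\text{and}\qquad\bar Q\big(1-\sqrt{1-g^2}\big).$$

Both expressions lie between $\bar Qg^2/2$ and $\bar Qg^2$. With (6), this yields

$$H_\mu\geqslant\frac{J_\mu}2\geqslant\frac{J_\omega}2-\frac{64N}{t^4}\geqslant\frac{H_\omega}4-\frac{64N}{t^4}.$$

Let $M=M_\omega(O,\epsilon)$. By (8), $\delta_\omega\geqslant1/(18M)$. If $t^4\geqslant10^4NM$, then $\delta_\mu\geqslant1/(144M)$, and (8) gives $M_\mu\leqslant1296M$. The argument is symmetric in $\mu$ and $\omega$.

### C. Random codes

We first adapt the usual wiretap argument [12–14]. We need its exponent when the informations are small, and we need it for adaptive measurements.

A *source* $\theta$ consists of two qubit states $\tau_0,\tau_1$ with probabilities $\pi_0,\pi_1\geqslant1/3$, whose average $\tau$ is not pure. Define

$$\ell_\theta(b,\vec v)=\log\frac{Q_{\tau_b}(\vec v)}{Q_\tau(\vec v)},\qquad I_\nu(\theta)=\sum_b\pi_b\int Q_{\tau_b}\ell_\theta\,d\nu=S_\nu(\tau)-\sum_b\pi_bS_\nu(\tau_b).$$

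Fix a finitely supported distribution $\lambda$ of sources, and let $I_\nu$ denote the average of $I_\nu(\theta)$. Suppose that an ensemble $\mu$ and a nonempty family $\mathcal F$ of ensembles satisfy

$$I_\mu=I,\qquad I_\nu\leqslant I-\gamma\quad\text{for all }\nu\in\mathcal F,\qquad\gamma>0.\tag{17}$$

A *draw* consists of $N$ independent sources $\theta_k$ with law $\lambda$, followed by $L=\lceil e^{N(I-\gamma/2)}\rceil$ independent words $b^j\in\{0,1\}^N$. The letters $b^j_k$ are independent and follow the probabilities of $\theta_k$. Set

$$\rho_0=\bigotimes_k\tau^{\theta_k},\qquad\rho_1=\frac1L\sum_j\bigotimes_k\tau^{\theta_k}_{b^j_k},\qquad\ell_j(v)=\sum_k\ell_{\theta_k}(b^j_k,\vec v_k),$$

and $T=\{v:\max_j\ell_j(v)\geqslant N(I-\gamma/4)\}$. With $\beta=e^{-cN\gamma^2/I}$ and expectations taken over the draw, we claim that

$$\mathbb E\,P^\mu_{\rho_0}(T)\leqslant2\beta,\qquad\mathbb E\,P^\mu_{\rho_1}(T^c)\leqslant\beta,\qquad\mathbb E\,\mathrm{TV}(\rho_0,\rho_1)\leqslant2\beta.\tag{18}$$

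Here $P^\mu$ is the law of one $\mu$-snapshot. The distance TV refers to the data from one copy, under any strategy independent of the draw that measures the qubits in an adaptive order with adaptively chosen ensembles from $\mathcal F$.

*Proof of (18).* For $0\leqslant x\leqslant3$ and $|s|\leqslant1/2$, there is a universal $C_0\geqslant1$ with

$$x^{1+s}\leqslant x+s\,h(x)+C_0s^2\,[h(x)-x+1].$$

Indeed, the Taylor remainder in $s$ is at most $\frac12s^2x\log^2x\,\max(x^{1/2},x^{-1/2})$. The coefficient of $s^2$ is bounded on $[0,3]$ and vanishes quadratically at $x=1$. The bracket also vanishes quadratically there, and has no other zero. Substituting $x=e^{\ell_\theta}$ and integrating against $\pi_bQ_\tau\,d\nu$ gives

$$\mathbb E_\theta\sum_b\pi_b\int Q_{\tau_b}e^{s\ell_\theta}\,d\nu\leqslant\exp\big(sI_\nu+C_0s^2I_\nu\big).\tag{19}$$

Now make a draw and prepare the product state of the first word. When a qubit is about to be measured, its pair $(\theta_k,b^1_k)$ is independent of the past. We can therefore apply (19) conditionally at each of the $N$ steps. Take $s=\pm\gamma/(8C_0I)$, which is allowed because $\gamma\leqslant I$. Markov's inequality gives

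$$\Pr\nolimits_\mu[\ell_1<N(I-\gamma/4)]\leqslant\beta,\qquad\Pr\nolimits_{\mathcal F}[\ell_1>N(I-3\gamma/4)]\leqslant\beta,\tag{20}$$

with $\beta=e^{-N\gamma^2/(64C_0I)}\geqslant e^{-N\gamma/8}$.

The first inequality in (20) proves the second in (18), by symmetry among the words. Under $\rho_0$ each $e^{\ell_j}$ has mean 1, so $P^\mu_{\rho_0}(T)\leqslant Le^{-N(I-\gamma/4)}\leqslant2\beta$.

For the last claim, the likelihood ratio of the data is $L^{-1}\sum_je^{\ell_j}$, so

$$2\,\mathrm{TV}=\mathbb E_{\rho_0}\Big|\frac1L\sum_je^{\ell_j}-1\Big|.$$

Given the sources and data generated from $\rho_0$, the variables $e^{\ell_j}$ are independent with mean 1. Split each according to whether it exceeds $Y=e^{N(I-3\gamma/4)}$, and centre both parts. By (20), the large parts contribute at most $2\beta$ in expectation. The average of the small parts has variance at most $Y/L\leqslant\beta^2$, and contributes at most $\beta$. This proves (18).

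*Proof of (10).* The continuous function $E(\vec r)=\int h(1+\vec r\cdot\vec v)\,d(\mu-\nu)$ has mean zero on each sphere $|\vec r|=\text{const}$. For $j\geqslant2$, its Taylor term of degree $j$ is a nonzero multiple of $\int(\vec r\cdot\vec v)^jd(\mu-\nu)$. If $E$ vanished identically, all moments of $\mu$ and $\nu$ would agree, and the measures would be equal. Hence $E(\vec r)>0$ for some $\vec r$.

The source with equiprobable Bloch vectors $\pm\vec r$ satisfies (17) with $\mathcal F=\{\nu\}$ and $\gamma=E(\vec r)$. Choose a draw for which the three quantities in (18) sum to at most $5\beta$. Define $O$ by (2), with $f=1$ on $T$ and $f=-1$ elsewhere. For large $N$,

$$\langle O\rangle_{\rho_1}-\langle O\rangle_{\rho_0}\geqslant2-10\beta>1.$$

The distance between the laws of $M$ $\nu$-snapshots is at most $5M\beta$. Thus $M_\nu(O,1/2)\geqslant1/(15\beta)$, which proves (10).

### D. Finite sets of directions

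*A source for each ensemble.* Let $p=1/(32K)$. For $\vec u\in\Sigma$ and $q\in\{p,2p\}$, define a source by

$$\pi_0Q_{\tau_0}=\frac y{1+2q},\qquad\pi_1Q_{\tau_1}=\frac{y+2q}{1+2q},\qquad y=\frac{1+\vec u\cdot\vec v}2.\tag{21}$$

The states $\tau_0,\tau_1,\tau$ have Bloch vectors $\vec u$, $\vec u/(1+4q)$ and $\vec u/(1+2q)$. Both probabilities are at least $4/9$. Mutual information is at most the average relative entropy to any fixed law. Choosing the law of $\tau_1$ and bounding relative entropy by the $\chi^2$ divergence gives

$$I_\omega(\theta)\leqslant\int\frac{(Q_{\tau_0}-Q_{\tau_1})^2}{Q_{\tau_1}}\,d\omega\leqslant8q^2\int_0^1\frac{dy}{y+2q}\leqslant\frac{C\log K}{K^2}.\tag{22}$$

Let $\xi$ be the sum of two independent uniform variables on $[0,1]$, and put $g_q(y)=\mathbb E\,(y+q\xi)^{-1}$. Since $h''(y)=1/y$, we have $h(y)-2h(y+q)+h(y+2q)=q^2g_q(y)$. Affine terms cancel between ensembles, so

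$$I_\nu(\theta)-I_\omega(\theta)=\frac{q^2}{1+2q}\,D_q(\vec u),\qquad D_q(\vec u)=\int g_q(y)\,d(\nu-\omega)(\vec v).\tag{23}$$

Each $D_q$ has mean zero over $\vec u$. The function $g_p-g_{2p}$ is nonnegative, and for $a>0$,

$$\int_0^a(g_p-g_{2p})\,dy=\mathbb E\log\frac{2(a+p\xi)}{a+2p\xi}\in\Big[\log2-\frac pa,\ \log2\Big].\tag{24}$$

Suppose that $\nu$ has $K$ directions. Let $A$ be the set of $\vec u$ for which $y\leqslant4p$ at some atom $\vec v$ of $\nu$. Then $\omega(A)\leqslant8Kp=1/4$. Using (24) with $a=4p$ and with $a=1$,

$$-\int_{A^c}D_p\,d\omega-\int_AD_{2p}\,d\omega=\int_A(D_p-D_{2p})\,d\omega\geqslant\log2-\frac14-\frac{\log2}4>\frac14.$$

Therefore $D_q(\vec u)<-1/4$ for some $(\vec u,q)$. By (23), that source has

$$I_\omega(\theta)-I_\nu(\theta)\geqslant\gamma,\qquad\gamma=p^2/5.\tag{25}$$

*One distribution for all the axes.* Let $\nu_i$ be the ensemble supported on the $i$th axis of the protocol. Information is linear in the ensemble, and (25) holds for some source for every mixture of the $\nu_i$. The vectors $(I_\omega(\theta)-I_{\nu_i}(\theta))_{i\leqslant K}$ form a compact subset of $\mathbb R^K$. The minimax theorem, applied to its convex hull, gives a finitely supported distribution $\lambda$ of sources (21) with $I_\omega-I_{\nu_i}\geqslant\gamma$ for all $i$. We symmetrise $\lambda$ under $\vec u\to-\vec u$, which changes none of the informations.

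By (22), the bounds (18) now hold for $\mu=\omega$, $\mathcal F=\{\nu_1,\ldots,\nu_K\}$ and

$$\beta=\exp\Big(-\frac{cN}{K^2\log K}\Big).$$

Every average state $\tau$ has Bloch length at least $8/9$, so $\int\sqrt{Q_\tau}\,d\omega$ is bounded by a universal constant less than 1. After decreasing $c$, we may also assume that $\int\sqrt{Q_{\rho_0}}\,d\omega^N\leqslant\beta^2$ for every draw.

*Adaptivity between copies.* A protocol could learn the vectors $\vec u$ from its first copies. To prevent this, take $G=\lceil1/\beta\rceil$ independent draws, indexed by $a$, and define

$$\bar\rho_i=\frac1G\sum_a\rho_i^a,\qquad U^a=\{v:Q_{\rho_0^a}(v)\geqslant G/\beta\},\qquad\bar T=\bigcup_a\,(T^a\cap U^a).$$

Under $\rho_0^a$, an $\omega$-snapshot falls outside $U^a$ with probability at most

$$\sqrt{G/\beta}\int\sqrt{Q_{\rho_0^a}}\,d\omega^N\leqslant2\beta.$$

The same bound holds in expectation under $\rho_1^a$. Indeed, $U^a$ does not depend on the words, and averaging over them turns $\rho_1^a$ into $\rho_0^a$.

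For $a'\neq a$, the symmetry of $\lambda$ gives $\mathbb E\,Q_{\rho_0^{a'}}(v)=1$ for each $v$. A snapshot of $\rho_0^a$ therefore lies in $U^{a'}$ with expected probability at most $\beta/G$. Together with (18), these bounds give

$$\mathbb E\big[P^\omega_{\bar\rho_0}(\bar T)+P^\omega_{\bar\rho_1}(\bar T^c)\big]\leqslant6\beta.\tag{26}$$

Next consider the protocol, with its random choices included in its data. Replace the copies of $\bar\rho_0$ by copies of $\bar\rho_1$ one at a time, starting from the last. This bounds the total variation distance by a sum of $M$ terms. The $m$th term is the single-copy distance for the strategy selected by $m-1$ earlier copies of $\bar\rho_0$, averaged over their data. By convexity, it is at most the corresponding average of $\mathrm{TV}(\rho_0^a,\rho_1^a)$ over a uniform index $a$.

Generate the earlier copies by choosing uniform indices $a_1,\ldots,a_{m-1}$. The index $a$ is among them with probability at most $M/G$. Otherwise the strategy is independent of draw $a$, and (18) applies. The expected distance for the whole protocol is thus at most $M(2\beta+M/G)\leqslant3M^2\beta$.

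For some choice of the draws, this distance and the two errors in (26) sum to at most $9M^2\beta$. If $M\leqslant\beta^{-1/2}/6$, the sum is at most $1/4$. The elementary observable defined by $\bar T$ then has expectation values differing by at least $3/2$ on $\bar\rho_0$ and $\bar\rho_1$, while the protocol's data have distance less than $1/3$. This proves (11).

### E. Variances

*Proof of (13).* Let $n=\lfloor(t+1)/2\rfloor\geqslant2$, and let $x_*$ be the largest zero of $P_n$. The classical bound $x_*\geqslant\cos(2\pi/(2n+1))$ [20] gives $x_*\geqslant e^{-C/t^2}$. Normalise $\kappa(x)\propto[P_n(x)/(x-x_*)]^2$ to have mean 1 on $[-1,1]$. Its degree is at most $t-1$. By orthogonality, $x\kappa(x)$ has mean $x_*$. The design property therefore gives

$$\int\kappa(\vec v\cdot\vec v\,')(\mathbb 1+\vec v\cdot\vec\sigma)\,d\mu(\vec v)=\mathbb 1+x_*\,\vec v\,'\cdot\vec\sigma.\tag{27}$$

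Given a $\mu$-snapshot, draw each $\vec v_k'$ with density $\kappa(\vec v_k\cdot\vec v_k')$ relative to $\omega$. By (27), the result is an $SU(2)$ snapshot of a depolarised state. We cancel the noise by signed sampling, as in [21]. Draw independent signs $s_k$ of mean $x_*$ and, for an unbiased $\omega$-estimator $f$, output

$$x_*^{-N}s_1\cdots s_N\,f(s_1\vec v_1',\ldots,s_N\vec v_N').$$

On each qubit,

$$\mathbb E_s\Big[\frac s{x_*}(\mathbb 1+sx_*\vec v\cdot\vec\sigma)\Big]=\mathbb 1+\vec v\cdot\vec\sigma,\qquad\mathbb E_s\big[\mathbb 1+sx_*\vec v\cdot\vec\sigma\big]=\mathbb 1+x_*^2\,\vec v\cdot\vec\sigma.$$

The first identity shows that the output is unbiased. The second bounds its second moment by $x_*^{-2N}\sup_\rho\mathbb E_\rho f^2$. Averaging over the auxiliary randomness cannot increase this moment.

Finally, shift $O$ and $f$ so that the extreme eigenvalues of $O$ are $\pm o$. On the equal mixture of two corresponding eigenstates, $\mathrm{Var}(f)\geqslant o^2$. Hence $\sup_\rho\mathbb E_\rho f^2\leqslant2\sup_\rho\mathrm{Var}_\rho(f)$, and (13) follows.

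*Proof of (14): a two-qubit observable.* Fix axes $\vec u_1,\vec u_2$ and let $y_k=(1+\vec u_k\cdot\vec v_k)/2$. Through (1), operators diagonal along these axes correspond to functions affine in each of $y_1,y_2$. States correspond to those that are nonnegative on $[0,1]^2$ and have integral 1. Integrals without a stated measure are over this square.

For a sufficiently small $\eta>0$, let

$$X=\frac{y_1+y_2-\eta}{1-\eta},\qquad W=\min_Q\int\frac{X^2}Q,$$

where $Q$ ranges over diagonal states. A minimiser $Q$ exists by lower semicontinuity. Put $f=X/Q$. For any diagonal state $Q'$, comparison with $(Q+sQ')/(1+s)$ gives

$$\int\frac{X^2Q'}{Q(Q+sQ')}\leqslant\frac W{1+s}.$$

Letting $s\downarrow0$, and noting that $f$ depends only on $y_1,y_2$, we obtain

$$\int f^2Q_\rho\,d\omega^2\leqslant W\quad\text{for every two-qubit state }\rho.\tag{28}$$

Let $O_2$ be the observable that $f$ estimates under $\omega$. If $\hat X$ is the operator corresponding to $X$, then $\mathrm{Tr}[\hat XO_2]=\int fX=W$.

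*The minimiser almost vanishes at a corner.* We have $W-1=\int(X-Q)^2/Q$, and the trial state $y_1+y_2$ shows that this is at most $C\eta^2$. Put $\zeta=\max|X-Q|$, which is positive because $X(0,0)<0$. Since $Q\leqslant4$ and the space of functions is four-dimensional,

$$c\,\zeta^2\leqslant W-1\leqslant C\eta^2.\tag{29}$$

Thus $Q=p+Q_0$, where $p=Q(0,0)$ and $Q_0=a_1y_1+a_2y_2+a_3y_1y_2$, with $a_1,a_2=1+O(\eta)$ and $a_3,p=O(\eta)$. In particular, $Q_0$ is within a factor 2 of $y_1+y_2$.

If $p$ were zero, $\int f^2$ would diverge, contrary to (28). Hence $Q$ is an interior minimiser, and stationarity in the direction $X-Q$ gives $\int f^2(X-Q)=0$. With $g=f-1$, this reads $2\int g^2Q=-\int g^3Q$. By (29),

$$c\,\zeta^2\leqslant\zeta^3\int Q^{-2}\leqslant C\zeta^3\log(1/p).$$

Since $\zeta\leqslant C\eta$, it follows that $p\leqslant e^{-c/\eta}$.

Define $F(y_1)=\int_0^1(X^2/Q_0)\,dy_2$. The function $Q_0^{-3/2}$ is integrable and $1/Q_0-1/Q\leqslant\sqrt p\,Q_0^{-3/2}$, so

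$$\int_0^1F\,dy\leqslant W+Ce^{-c/\eta}.\tag{30}$$

At $y_1=y$, write $Q_0=a_1y+by_2$ with $b=a_2+a_3y$. Polynomial division in $y_2$ gives

$$F(y)=-\phi(y)\log y+\psi(y),\qquad\phi(y)=\frac{X(y,-a_1y/b)^2}b.$$

The functions $\phi,\psi$ and their first two derivatives are bounded on $[0,1]$ uniformly in $\eta$, and $\phi(0)\geqslant\eta^2/2$.

*A finite ensemble misses the logarithm.* We use a localised test function, as in lower bounds for cubature [22]. On functions of $y=(1+\vec u\cdot\vec v)/2$, the spherical Laplacian $\nabla^2$ acts as $\partial_y\,y(1-y)\,\partial_y$. The flux $y(1-y)F'$ tends to $-\phi(0)$ as $y\to0$, and its derivative $w$ satisfies $|w(y)|\leqslant C\log(e/y)$. For smooth $\chi$, Green's formula gives

$$\int F(y)\,\nabla^2\chi(\vec u)\,d\omega(\vec u)=-\phi(0)\,\chi(-\vec v)+\int w(y)\,\chi(\vec u)\,d\omega(\vec u).\tag{31}$$

Take the union of the caps of angular radius $(\eta^3/K)^{1/2}$ around the atoms of $\mu$. Convolve its indicator with a smooth, rotationally symmetric probability bump of the same radius. The resulting $\chi$ takes values in $[0,1]$ and equals 1 at all atoms. Its support has measure at most $C\eta^3$, and $|\nabla^2\chi|\leqslant CK/\eta^3$.

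Set $D(\vec u)=\int F(y)\,d(\mu-\omega)(\vec v)$. Integrating (31) against $\mu$ gives

$$\int D\,\nabla^2\chi\,d\omega\leqslant-\frac{\eta^2}2+C\eta^3\log(1/\eta)\leqslant-\frac{\eta^2}4.$$

Therefore $\int|D|\,d\omega\geqslant c\eta^5/K$. Since $D$ has mean zero, we can choose $\vec u_1$ with $D(\vec u_1)\leqslant-c\eta^5/K$. Now average over $\vec u_2$, using $Q\geqslant Q_0$ and (30). For some $\vec u_2$,

$$W_\mu\equiv\int\frac{X^2}Q\,d\mu^2\leqslant W+Ce^{-c/\eta}-\frac{c\,\eta^5}K.$$

Take $\eta=c_1/\log K$ with $c_1$ a sufficiently small universal constant. The exponential term is then at most half of the last term. As $W\leqslant2$ and $W_\mu\geqslant1$,

$$\frac W{W_\mu}\geqslant\exp\Big(\frac c{K\log^5K}\Big).\tag{32}$$

*Tensor powers.* Let $m=\lfloor N/2\rfloor$ and $O=O_2^{\otimes m}$. If a qubit is left over, extend $O$ by $\mathbb 1$, and extend the states and $\hat X^{\otimes m}$ by $\mathbb 1/2$.

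The estimator $f^{\otimes m}$ is unbiased for $\omega$. Its second moment is the expectation value of a tensor power of a positive operator, and that operator is bounded by $W$ because of (28). Thus $V_\omega(O)\leqslant W^m$.

Let $\rho$ be the state with density $Q^{\otimes m}$, for which $\langle O\rangle_\rho=1$. Any unbiased $\mu$-estimator $\tilde f$ satisfies $\int\tilde fX^{\otimes m}d\mu^N=W^m$, by (2). The Schwarz inequality gives

$$\mathrm{Var}_\rho(\tilde f)\geqslant\frac{W^{2m}}{W_\mu^m}-1.$$

Dividing $O$ by $W^{m/2}$ and using (32) proves (14), with $\Gamma\leqslant(W/W_\mu)^m$.

For the statement about copies, keep $O$ unscaled and assume $\Gamma\geqslant2$, so that $W^m\geqslant2$. The state $\rho$ has full rank, hence $\rho+s(\hat X^{\otimes m}-\rho)$ is a state for small $s>0$. Its expectation value exceeds that of $\rho$ by $s(W^m-1)\geqslant sW^m/2$, while the two states have $H_\mu\leqslant s^2W_\mu^m/2$. For sufficiently small $\epsilon$, (8) and Chebyshev's inequality give

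$$M_\mu(O,\epsilon)\geqslant\frac{\Gamma\,W^m}{144\,\epsilon^2},\qquad M_\omega(O,\epsilon)\leqslant\Big\lceil\frac{3W^m}{\epsilon^2}\Big\rceil,$$

which proves the last assertion of Section V.
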